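# Over-Relaxed Group Iterative Thresholding: The Exact Convergence Region and the Critical Value ω = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group iterative spectrum thresholding (GIST) selects frequencies from a coherent dictionary by alternating a relaxed gradient step with a possibly discontinuous thresholding rule. Its convergence theorem, due to She, Wang, Li and Wu, covers relaxation parameters $\omega\le1$, needs a continuity assumption on the iterates, and describes limit points only. In practice the algorithm is run at $\omega=2$. We determine the convergence region up to its boundary. For a design $X$ and a rule with Lipschitz constant $K\le\infty$, it is $0<\omega<2$ and $\|X\|_2^2<1+(2-\omega)/(\omega K)$. In this region the whole sequence converges for every tame rule and all data, with no continuity, coercivity or boundedness assumption. We then treat the critical value $\omega=2$. There, hard-ridge GIST converges geometrically with probability one under Gaussian noise, however coherent the dictionary is, although it can cycle forever on exceptional data.

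## I. Introduction

Super-resolution spectral analysis seeks a few sinusoids on a frequency grid much finer than the sample size can separate. The resulting regression has many more predictors than observations, and neighboring predictors are nearly collinear. She, Wang, Li and Wu [1] proposed GIST for this problem. It thresholds the sine and cosine coefficients of each frequency jointly, allows nonconvex penalties, and uses a relaxation parameter $\omega$ for speed.

The basic guarantee is [1, Theorem 1], on which the selection and screening results of that paper build. Suppose that $0<\omega\le1$, that the scaled design has norm below one, and that the rule is continuous on the closure of the sequence being thresholded. Then an energy decreases along the iterates, and every limit point is a fixed point of the thresholding step.

Two gaps remain. (a) Acceleration comes from $\omega>1$. The authors use $\omega=2$ and report about 40% fewer iterations, but their theorem covers no over-relaxation. (b) Their proof does not show that a limit point exists, or that there is only one. Existence is not obvious, because bounded penalties give unbounded level sets on an overcomplete dictionary.

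This paper addresses both gaps. We find the region of relaxation parameters and step sizes in which the algorithm converges, and show that it is sharp for each individual rule that vanishes near zero. The value $\omega=2$ lies on its boundary. There the internal variables can oscillate without damping, so the usual sufficient-decrease argument fails. We prove that the estimates nevertheless converge almost surely for a large class of rules, including the hard-ridge rule recommended in [1].

Section II gives the setup and reviews earlier work. Section III states the results, and Section IV presents an explicit cycle at $\omega=2$. Section V concludes. Proofs are collected in the Appendices.

## II. Model Setup and the Over-Relaxation Challenge

Let $y\in\mathbb R^N$ and $X\in\mathbb R^{N\times p}$. The columns of $X$ are partitioned into groups indexed by $f$. These are sine–cosine pairs in the *group form* and single columns in the *non-group form*. We take $X$ and $y$ to be already divided by the scaling constant of [1], and write
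$$\rho=\|X\|_2^2,\qquad A=I-X^TX,\qquad b=X^Ty .$$
Thus $\rho$ plays the role of a step size. Vector norms are Euclidean.

A *thresholding rule* is an odd nondecreasing function $\Theta$ with $0\le\Theta(t)\le t$ for $t\ge0$ and $\Theta(t)\to\infty$ as $t\to\infty$. Let $K\in(0,\infty]$ be its Lipschitz constant, with $1/\infty=0$. The vector rule is $\vec\Theta(\xi)_f=\Theta(\|\xi_f\|)\xi_f/\|\xi_f\|$, and zero blocks are mapped to zero. Starting from $\beta^0$, Algorithm 1 of [1] sets $\xi^1=A\beta^0+b$ and iterates
$$\beta^j=\vec\Theta(\xi^j),\qquad \xi^{j+1}=(1-\omega)\xi^j+\omega(A\beta^j+b),\qquad j\ge1. \tag{1}$$
The associated objective is
$$F(\beta)=\tfrac12\|y-X\beta\|^2+\sum_fP(\|\beta_f\|),\qquad P(t)=\int_0^t\big(\sup\{s:\Theta(s)\le v\}-v\big)\,dv\ge0 .$$
The other penalties that [1] attaches to $\Theta$ agree with $P$ on the range of $\Theta$, up to a constant.

A *$\Theta$-estimator* is a solution of
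$$\beta=\vec\Theta(A\beta+b). \tag{2}$$
Put $\zeta=A\beta+b$. We call $\beta$ a *$\Theta$-estimator up to ties* if $(\zeta,\beta)$ lies in the closure of the graph of $\vec\Theta$. This means that $\beta_f$ has the direction of $\zeta_f$ and length $\Theta(t-)$, $\Theta(t)$ or $\Theta(t+)$, where $t=\|\zeta_f\|$. A *tie* occurs if $\Theta$ jumps at one of these values $t$. Without ties, (2) holds. Assumption $\mathfrak A$ of [1] requires $\vec\Theta$ to be continuous at every point of the closure of $\{\xi^j\}$.

We call a rule *tame* if $P$ is definable in an o-minimal structure over the reals [19]. This includes penalties assembled from finitely many pieces using polynomials, real powers, exponentials and logarithms. The soft, hard, SCAD, MCP, $l_q$ and logarithmic rules are tame. So is the *hard-ridge* rule $\Theta(t)=t\,1_{|t|\ge\lambda}/(1+\eta)$, where $\lambda,\eta>0$.

Most earlier work concerns $\omega=1$. For that case, the step size bound $\rho<1+1/K$ goes back to [2]; see also [3]. Convergence of the whole sequence is known for hard thresholding and some related rules [4], [5], and for tame penalties provided the iterates are bounded [6].

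Over-relaxation is best understood for convex penalties. The theory of averaged operators allows $\omega<2-\rho/2$ [7]. The closest result to ours is due to Condat, Kitahara, Contreras and Hirabayashi [8], who allow every $\omega<2$ for a quadratic loss with $\rho\le1$. Both results need a nonexpansive rule, and neither includes $\omega=2$.

For nonconvex problems, the forward–backward envelope [9], [10] provides a merit function, which we use below. Themelis and Patrinos [11] analyze relaxed Douglas–Rachford splitting with a similar envelope. They reach relaxation $2$ when the smooth term is strongly convex, which it is not when $p>N$. Boosted difference-of-convex algorithms [12], [13] are another related form of extrapolation. We know of no convergence theorem for (1) at $\omega=2$ with a nonconvex penalty.

## III. Convergence Theory

### A. An energy function for over-relaxation

Define $\gamma^1=\beta^0$ and
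$$u^j=\beta^j-\gamma^j,\qquad \gamma^{j+1}=\gamma^j+\omega u^j .$$
By induction, $\xi^j=A\gamma^j+b$. For $0<\omega\le2$, set
$$\delta=1-\rho+\frac{2-\omega}{\omega K},\qquad \nu=\min\{\omega,2-\omega\},$$
and define the energy
$$E_j=F(\beta^j)+\tfrac12(u^j)^TQu^j,\qquad Q=\begin{cases}\delta\nu I,&\omega<1,\\ A+(\nu/K)I,&\omega\ge1.\end{cases}$$
If $\delta>0$, then $Q$ is positive definite. With $A$ in place of $Q$, this energy would be the forward–backward envelope at $\gamma^j$. The modification is what gives the full region when $A$ is indefinite.

**Theorem 1.** *Let $0<\omega<2$ and $\delta>0$. For every thresholding rule, every design with $\|X\|_2^2=\rho$, and all $y$ and $\beta^0$, the following hold in either form of the algorithm.*

*(i) The energy satisfies*
$$E_{j+1}\le E_j-\tfrac12\omega\nu\delta\,\|u^j\|^2 . \tag{3}$$

*(ii) The iterates are bounded. Every limit point $\beta^\circ$ is a $\Theta$-estimator up to ties, and $E_j$ decreases to $F(\beta^\circ)$.*

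*(iii) If $\Theta$ is tame, then $\sum_j\|\beta^{j+1}-\beta^j\|<\infty$, so $\beta^j$ converges. If $K\le1$, then $\beta^j$ converges to a minimizer of $F$, whether or not $\Theta$ is tame.*

Under Assumption $\mathfrak A$ the limit points have no ties. Since $\rho<1$ implies $\delta>0$, Theorem 1 recovers the conclusions of [1, Theorem 1], with a different energy, on twice the range of $\omega$. It also gives a rate. The vector $-Au^j$ is a subgradient of $F$ at $\beta^j$, and (3) yields $\min_{j\le n}\|u^j\|^2\le2E_1/(\omega\nu\delta n)$.

Ties cannot be excluded for all data. Take a scalar problem with hard thresholding, $\omega=1/2$, $b=\lambda$ and $\xi^1=0$. Then $\xi^j$ increases to $\lambda$ and $\beta^j=0$ for all $j\ge1$, but $0$ does not solve (2).

### B. Sharpness

**Theorem 2.** *(i) Let $\Theta$ be any rule that vanishes near zero, and let $\rho>0$. Suppose that $\omega>2$, or that $0<\omega\le2$ and $\delta<0$. Then there are $X$ with $\|X\|_2^2=\rho$, $y$ and $\beta^0$ for which $\beta^j$ does not converge.*

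*(ii) For each $0<\omega<2$ there are a Lipschitz rule, data with $\rho=1$, and an initial point for which $\beta^j$ does not converge.*

By part (i), the region in Theorem 1 is exact, up to its boundary, for each such rule separately. In part (ii) we have $\delta>0$, so tameness cannot be dropped from Theorem 1(iii). Smooth functions on which gradient descent fails to converge are classical [17]. Part (ii) produces this behavior with a quadratic loss and a separable penalty.

### C. The critical value ω = 2

At $\omega=2$ the decrement in (3) vanishes. This reflects the actual dynamics: once $\beta^j$ has settled, the inactive blocks of $\xi^j$ can alternate between two values forever. The question is whether this oscillation keeps disturbing the estimate.

Call a rule *curved* if it is strictly increasing wherever it is positive, $\Theta(t+)<t$ for all $t>0$, and $t-\Theta(t)$ is constant on no interval. Jumps are allowed. The hard-ridge, $l_q$ ($0<q<1$), logarithmic and elastic net rules are curved.

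**Theorem 3.** *Let $\omega=2$, and let $X$ be any design with $\rho<1$.*

*(i) For every rule, $y$ and $\beta^0$, the iterates are bounded and every limit point is a $\Theta$-estimator up to ties. Under Assumption $\mathfrak A$, and in particular for continuous rules, $\beta^{j+1}-\beta^j\to0$ and every limit point solves (2).*

*(ii) If $K\le1$, then $\beta^j$ converges to a minimizer of $F$ for every $y$ and $\beta^0$.*

*(iii) If $\Theta$ is tame and curved, then for almost every $y$ and every $\beta^0$, the sequence $\beta^j$ converges to a $\Theta$-estimator without ties.*

*(iv) If $\Theta$ is tame and continuous, then for almost every $y$ and every $\beta^0$, the fitted signal $X\beta^j$ converges. In the non-group form $\beta^j$ converges as well. In the group form $\beta^j$ converges if, at some limit point $\beta^\circ$, the columns in the groups with $\|(A\beta^\circ+b)_f\|\ge\sup\{t:\Theta(t)=0\}$ are linearly independent.*

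The exceptional sets are Lebesgue null and depend only on $X$ and $\Theta$. They therefore have probability zero under the model $y=X\beta^*+e$ with $e\sim N(0,\sigma^2I)$ and $\sigma>0$. No condition on coherence or signal strength is needed. Part (iv) covers SCAD and MCP.

### D. Hard-ridge fitting and screening

Consider the hard-ridge rule with $\rho<1$. Theorems 1 and 3 give convergence for all data when $\omega<2$, and almost surely when $\omega=2$. Nonzero blocks have norm at least $\lambda/(1+\eta)$, so the selected set $S$ is constant after finitely many steps, as in [4], [5]. Let $\hat\beta_S$ be the ridge estimate on $S$. From then on, (1) reads
$$\beta_S^{j+1}-\hat\beta_S=(I-\omega H)(\beta_S^j-\hat\beta_S),\qquad H=\frac{X_S^TX_S+\eta I}{1+\eta}.$$
The extreme eigenvalues $h_-\le h_+$ of $H$ lie in $(0,1)$. Hence convergence is geometric for every $0<\omega\le2$.

If $h_-+h_+\le1$, the contraction factor is $1-\omega h_-$. Since $1-2h_-\le(1-h_-)^2$, one step at $\omega=2$ then contracts at least as much as two steps at $\omega=1$ on the same support. For $D$ frequency pairs with equal column norms, $\operatorname{tr}(X_S^TX_S)\le N|S|/D$, so the condition holds whenever $N|S|/D\le1-\eta$. Thus $\omega=2$ is the best admissible value on fine grids, which is consistent with the saving reported in [1].

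The screening algorithm of [1] keeps the $m$ largest blocks of $\xi^j$ and divides them by $1+\eta$. Appendix A also shows that its iterates converge for $0<\omega<2$, $\rho<1$, $\eta\ge0$ and arbitrary tie breaking. Theorem 3 of [1] obtained convergence for $\omega\le1$ and $\eta>0$ under a no-tie assumption.

## IV. An Example at the Critical Value

The null set in Theorem 3(iii) can be nonempty. Take the hard-ridge rule in non-group form with $\lambda=1$ and $0<\eta\le1/2$. In $\mathbb R^3$, put
$$B=\tfrac1{64}\big(39I-8\,\mathbf 1\mathbf 1^T\big),\qquad A=(1+\eta)B,\qquad b=\tfrac{33}{64}\mathbf 1 .$$
The eigenvalues of $B$ are $39/64$ and $15/64$, so $0\prec A\prec I$. Thus $X=(I-A)^{1/2}$ and $y=X^{-1}b$ realize these quantities with $\rho<1$, and any $\xi^1$ arises from some $\beta^0$.

For $0<s\le1$, let
$$\xi(s)=\big(1+s,\ -\tfrac7{32}-\tfrac s2,\ 1-\tfrac s8\big).$$
Only the first coordinate survives thresholding. At $\omega=2$ the next iterate is
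$$-\xi(s)+(1+s)\big(\tfrac{31}{32},-\tfrac14,-\tfrac14\big)+\tfrac{33}{32}\mathbf 1=\big(1-\tfrac s{32},\ 1+\tfrac s4,\ -\tfrac7{32}-\tfrac s8\big).$$
This is a cyclic shift of $\xi(s/4)$. The iteration commutes with cyclic shifts, so the selected set runs through $\{1\},\{2\},\{3\}$ forever. By Theorem 1, the same data give convergence for every $\omega<2$.

This example, like those in Appendix B, transfers to the group form. Replace $X,y,\beta^0$ by $X\otimes I_2$, $y\otimes(1,0)^T$ and $\beta^0\otimes(1,0)^T$.

## V. Conclusions

We have determined the convergence region of relaxed group thresholding up to its boundary, and proved convergence of the whole sequence inside it for all tame rules. For hard-ridge GIST with $\eta\le1/2$ the picture is complete. It converges for all data when $\omega<2$, for almost all but not all data when $\omega=2$, and it can diverge when $\omega>2$.

Some cases remain open. We have not classified the curve $\delta=0$. At $\omega=2$, we have not settled convergence of the coefficients for pure hard thresholding, or for group SCAD and MCP when the independence condition fails. The selection bounds of [1] concern equation (2), which does not involve $\omega$, and we have not changed them.

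## Appendix A. Proof of Theorem 1

Define the convex function $\varphi(\xi)=\sum_f\int_0^{\|\xi_f\|}\Theta(s)\,ds$. Its subgradients at $\xi$ are the vectors with blocks
$$s\,\xi_f/t,\qquad t=\|\xi_f\|,\quad s\in[\Theta(t-),\Theta(t+)], \tag{4}$$
the block being zero if $t=0$. Its convex conjugate is the finite function $h(\beta)=\frac12\|\beta\|^2+\sum_fP(\|\beta_f\|)$. Hence
$$F(\beta)=h(\beta)-\tfrac12\beta^TA\beta-b^T\beta+\tfrac12\|y\|^2 .$$
In particular $F$ is continuous, and its limiting subdifferential is $\partial F(\beta)=\partial h(\beta)-A\beta-b$. Since $\beta^j\in\partial\varphi(\xi^j)$, we have
$$h(\beta^j)+\varphi(\xi^j)=\langle\beta^j,\xi^j\rangle,\qquad -Au^j\in\partial F(\beta^j). \tag{5}$$

*Energy decrease.* This step allows $\omega=2$. Put $c=\omega-1$, so that $\nu=1-|c|$. Let
$$d^j=\beta^{j+1}-\beta^j=u^{j+1}+cu^j,$$
and define
$$\Delta_j=\varphi(\xi^{j+1})-\varphi(\xi^j)-\langle\beta^j,\xi^{j+1}-\xi^j\rangle,$$
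$$\Delta_j'=\varphi(\xi^j)-\varphi(\xi^{j+1})-\langle\beta^{j+1},\xi^j-\xi^{j+1}\rangle .$$
Both are at least $\|d^j\|^2/(2K)$. For $K=\infty$ this is convexity. For $K<\infty$, the function $Ks-\Theta(s)$ is nondecreasing, so $\frac K2\|\xi\|^2-\varphi(\xi)$ is convex. Then $\nabla\varphi$ is $K$-Lipschitz, and the bound is the standard inequality for smooth convex functions [20, Theorem 2.1.5]. Expanding the square also gives
$$\|d^j\|^2\ge\nu\big(\|u^{j+1}\|^2-|c|\,\|u^j\|^2\big). \tag{6}$$

Write $q(v)=v^TAv$ and $F_j=F(\beta^j)$. By (5),
$$h(\beta^{j+1})-h(\beta^j)=\langle\xi^{j+1},d^j\rangle-\Delta_j=\langle\xi^j,d^j\rangle+\Delta_j'.$$
Since $A\beta^j+b=\xi^{j+1}-cAu^j=\xi^j+Au^j$, it follows that
$$F_{j+1}-F_j=-\Delta_j+c\langle Au^j,d^j\rangle-\tfrac12q(d^j)=\Delta_j'-\langle Au^j,d^j\rangle-\tfrac12q(d^j). \tag{7}$$

If $\omega<1$, combine the two expressions with weights $1/\omega$ and $c/\omega$, which sum to one. As $c<0$ and $A\succeq(1-\rho)I$,
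$$F_{j+1}-F_j=-\frac{\Delta_j+|c|\Delta_j'}{\omega}-\tfrac12q(d^j)\le-\tfrac\delta2\|d^j\|^2 .$$
Now (6) gives (3), because $\nu=\omega$.

If $\omega\ge1$, substitute $d^j=u^{j+1}+cu^j$ in the first expression of (7):
$$F_{j+1}+\tfrac12q(u^{j+1})=F_j+\tfrac12c^2q(u^j)-\Delta_j . \tag{8}$$
Using (6) and $1-c^2=\omega\nu$, we obtain
$$E_{j+1}\le E_j-\frac{\omega\nu}2q(u^j)-\frac{\nu^2}{2K}\|u^j\|^2\le E_j-\frac{\omega\nu\delta}2\|u^j\|^2 .$$
This proves (i).

*Boundedness.* The next lemma is modeled on the fact that successive projections onto finitely many affine subspaces stay bounded [14], [15]. That fact can fail as the relaxation approaches $2$ [16]. The implicit form below avoids any restriction on the relaxation.

**Lemma A.1.** *Let $B_1,\dots,B_n$ be matrices with $p$ columns. Suppose that*
$$x^{j+1}=x^j-\sum_ia_{ij}B_i^T(B_ix^{j+1}+e_{ij}),\qquad a_{ij}\ge0,\quad\|e_{ij}\|\le R .$$
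*Then $x^j$ is bounded.*

*Proof.* For $J\subset\{1,\dots,n\}$, let $\Pi_J$ be the orthogonal projector onto $\bigcap_{i\in J}\ker B_i$, with $\Pi_\emptyset=I$. There are finitely many pairs $(J,i)$, so some $\kappa>0$ satisfies
$$\|B_iz\|\ge\kappa\|z-\Pi_{J\cup\{i\}}z\|\quad\text{for all }J,\ i\text{ and }z\in\operatorname{range}\Pi_J .$$
Let $\Lambda=\max_i\|B_i\|_2$, $m_0=0$ and $m_{k+1}=m_k+(\Lambda\sqrt{m_k}+R)^2/\kappa^2$. Define
$$V(x)=\max_J\big(\|\Pi_Jx\|^2+m_{|J|}\big)\ge\|x\|^2 .$$
It suffices to show that $V(x^{j+1})\le V(x^j)$.

Let $J$ attain the maximum at $x^{j+1}$, and put $k=|J|$ and $z=\Pi_Jx^{j+1}$. Comparing $J$ with $\emptyset$ gives $\|x^{j+1}-z\|^2\le m_k$. For $i\notin J$, comparing $J$ with $J\cup\{i\}$ gives $\|z-\Pi_{J\cup\{i\}}z\|^2\ge m_{k+1}-m_k$. Hence $\|B_iz\|\ge\Lambda\sqrt{m_k}+R$, and
$$\langle B_iz,B_ix^{j+1}+e_{ij}\rangle\ge\|B_iz\|\big(\|B_iz\|-\Lambda\sqrt{m_k}-R\big)\ge0 .$$
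For $i\in J$ this inner product is zero. Therefore $\langle z,x^j\rangle\ge\langle z,x^{j+1}\rangle=\|z\|^2$. It follows that $\|\Pi_Jx^j\|\ge\|z\|$, and so $V(x^j)\ge V(x^{j+1})$. ∎

Since $E_j\le E_1$, $P\ge0$ and $Q\succ0$, the sequences $u^j$ and $X\beta^j$ are bounded, and hence so is $X\gamma^j$. We have
$$\gamma^{j+1}=\gamma^j-\omega X^T(X\gamma^j-y)-\omega(\xi^j-\beta^j).$$
Each block of $\xi^j-\beta^j$ is a nonnegative multiple of $\xi_f^j$. The differences
$$(X\gamma^j-y)-X\gamma^{j+1}=-y-\omega Xu^j,\qquad \xi^j-\gamma^{j+1}=X^T(y-X\gamma^j)-\omega u^j$$
are bounded. So Lemma A.1 applies, with the $B_i$ being $X$ and the coordinate projections onto the groups. Thus $\gamma^j$, $\beta^j$ and $\xi^j$ are bounded. This step also allows $\omega=2$.

For $\omega<2$, (3) gives $\sum_j\|u^j\|^2<\infty$. Along a subsequence with $\beta^j\to\beta^\circ$, we get $\xi^j=A(\beta^j-u^j)+b\to A\beta^\circ+b$ and $E_j\to F(\beta^\circ)$. This proves (ii).

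*Tame rules.* We use the Kurdyka–Łojasiewicz argument [6]. The function $\mathcal E(\beta,u)=F(\beta)+\frac12u^TQu$ is continuous and definable. It equals $E_\infty=\lim E_j$ on the compact set of limit points of $(\beta^j,u^j)$. By [21] and [22, Lemma 6], there are $\epsilon>0$ and a continuous concave function $\psi$ on $[0,\epsilon)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\epsilon)$, such that
$$\psi'(\mathcal E(z)-E_\infty)\operatorname{dist}(0,\partial\mathcal E(z))\ge1$$
whenever $z$ is within $\epsilon$ of that set and $0<\mathcal E(z)-E_\infty<\epsilon$.

If $E_j=E_\infty$ for some $j$, then $u^i=0$ for all $i\ge j$. Otherwise, note from (5) that $(-Au^j,Qu^j)$ is a subgradient of $\mathcal E$ at $(\beta^j,u^j)$, of norm at most $C\|u^j\|$. For large $j$, concavity and (3) give
$$\psi(E_j-E_\infty)-\psi(E_{j+1}-E_\infty)\ge\frac{E_j-E_{j+1}}{C\|u^j\|}\ge\frac{\omega\nu\delta}{2C}\|u^j\| .$$
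Thus $\sum_j\|u^j\|<\infty$, and so $\sum_j\|d^j\|<\infty$.

*The case $K\le1$.* Here $h$ is $1$-strongly convex, so $F$ is convex. Each limit point $z$ satisfies $0\in\partial F(z)$ and is a minimizer. We adapt Opial's argument to the possibly indefinite form $q$. Expanding,
$$q(\gamma^{j+1}-z)-q(\gamma^j-z)=2\omega\langle Au^j,\beta^j-z\rangle-\omega(2-\omega)q(u^j). \tag{9}$$
The first term is nonpositive by (5) and the monotonicity of $\partial F$. The second is absolutely summable. Hence the bounded sequence $q(\gamma^j-z)$ converges.

For two limit points $z$ and $z'$, it follows that $\langle\gamma^j,A(z-z')\rangle$ converges. So does $\langle\beta^j,A(z-z')\rangle$, because $\omega\beta^j=\gamma^{j+1}+c\gamma^j$. Thus $q(z-z')=0$. The loss is strictly convex in $X\beta$, so $Xz=Xz'$. Therefore $\|z-z'\|^2=q(z-z')=0$. This completes the proof of Theorem 1. ∎

*Screening.* With $K=\infty$, the proof of $\sum_j\|d^j\|<\infty$ used only the following facts: $\beta^j\in\partial\varphi(\xi^j)$ for a convex $\varphi$; the conjugate $h$ is finite, definable and at least $\frac12\|\cdot\|^2$; and each $\beta_f^j$ is $\xi_f^j$ times a number in $[0,1]$. The screening step satisfies all of them with $\varphi(\xi)=\max_{|S|=m}\|\xi_S\|^2/(2+2\eta)$, however ties are broken.

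## Appendix B. Proof of Theorem 2

*Part (i).* In a scalar problem with $A=a\notin\{0,1\}$, both $b$ and $\xi^1$ can be chosen freely. The iteration is $\xi^{j+1}=T(\xi^j)$, where
$$T(\xi)=(1-\omega)\xi+\omega(a\Theta(\xi)+b).$$

Suppose first that $\omega<2$ and $\delta<0$. Take $a=1-\rho<0$. Then $k=(2-\omega)/(\omega|a|)$ lies in $(0,K)$.

If $\Theta$ is continuous, its chord slopes form an interval that contains $0$ and has supremum $K$. Choose $s<t$ with $\Theta(t)-\Theta(s)=k(t-s)$, and choose $b$ so that $T(s)=t$. Then $T(t)-T(s)=-(t-s)$, so $T(t)=s$. Starting at $s$, the estimates alternate between the distinct values $\Theta(s)$ and $\Theta(t)$.

If $\Theta$ jumps at $t$, choose $v\in(\Theta(t-),\Theta(t+))$ with $v\ne\Theta(t)$, and put $b=t-av$. Suppose that $\beta^j\to\beta$. Since $|1-\omega|<1$, we get $\xi^j\to\xi$ with $\xi-t=a(\beta-v)$. Monotonicity gives $(\xi-t)(\beta-v)\ge0$, so $\beta=v$. But $v$ is outside the closure of the range of $\Theta$, a contradiction.

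Next let $\omega=2$ and $\rho>1$. Take $a=1-\rho$, $b=0$ and $\Theta(\xi^1)\ne0$. Then $\xi^j$ alternates in sign and grows in modulus, so $\beta^j$ diverges.

Finally let $\omega>2$. The level sets of $\Theta'$ are disjoint, so only countably many have positive measure. Choose $a\in(0,1)$ with $1-a<\rho$ and $\Theta'\ne(\omega-1)/(\omega a)$ almost everywhere. Take $X=\operatorname{diag}(\sqrt\rho,\sqrt{1-a})$ and $y=0$, and start the first coordinate at zero. The second coordinate follows $T$ with $b=0$, and $T'\ne0$ almost everywhere.

If a function is differentiable at each point of a set and maps that set to a null set, its derivative vanishes almost everywhere on the set [23]. Hence preimages of null sets under $T$ are null, and we can choose an orbit that never hits $0$.

Suppose that $\beta^j\to\beta$ along this orbit. Then $\xi^j$ is bounded, and the recursion gives
$$\limsup|\xi^j-a\beta|=(\omega-1)\limsup|\xi^j-a\beta| .$$
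So $\xi^j\to a\beta$. As $|\beta^j|\le|\xi^j|$, this forces $\beta=0$ and $\xi^j\to0$. That is impossible, since $|T(\xi)|=(\omega-1)|\xi|$ near zero.

*Part (ii).* We first build a divergent gradient descent in $\mathbb R^3$. Let $\tau>0$. For $j\ge j_0$, put $\varepsilon_j=j^{-1/3}\sin(\log j)$ and
$$x_1^j=j^{-1/4}+\varepsilon_j,\qquad x_2^j=j^{-1/4},\qquad x_3^j=-\omega\tau\sum_{i=j_0}^{j-1}\varepsilon_i^3 .$$
Comparison with $\int\sin^3(\log t)\,dt/t$ shows that $x_3^j$ does not converge, and that it is $O(\tau)$ uniformly in $j_0$. We seek
$$G(x)=\tau(x_1-x_2)^3x_3+G_1(x_1)+G_2(x_2)$$
with $x^{j+1}=x^j-\omega\nabla G(x^j)$. The third coordinate already satisfies this. The first two require
$$G_l'(x_l^j)=(x_l^j-x_l^{j+1})/\omega+(-1)^l\,3\tau\varepsilon_j^2x_3^j,\qquad l=1,2 .$$
Here $x_l^j-x_l^{j+1}\sim\frac14j^{-5/4}$, while consecutive right-hand sides differ by $O(j^{-5/3})$. Define $G_l'$ by linear interpolation, extended by constants. Its Lipschitz constant is $O(j_0^{-5/12})$.

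Let $w_1,\dots,w_7$ be a small common multiple of the vectors $(1,0,0)$, $(0,1,0)$ and $(1,-1,k)$, $k=0,\dots,4$. Let $w_8,w_9,w_{10}$ be the columns of $(I-\sum_{i\le7}w_iw_i^T)^{1/2}$. Then $W=[w_1,\dots,w_{10}]$ satisfies $WW^T=I$.

By the Vandermonde determinant, the five powers $(x_1-x_2+kx_3)^4$ span the quartic forms in $x_1-x_2$ and $x_3$. Hence $G(x)=\sum_ig_i(w_i^Tx)$. Here $g_1,g_2$ are rescalings of $G_1,G_2$, and every other $g_i(t)$ is a fixed multiple of $\tau t^4$. Choose $\tau$ small and then $j_0$ large, so that $\|x^j\|\le1$ and every $g_i'$ is $1$-Lipschitz on $[-1,1]$.

The functions $\theta_i(t)=2t-2g_i'(t)$ are then nondecreasing on $[-1,1]$, and bounded there in modulus by some $M$. Put $m_i=2Mi$ and $s_i=4(M+1)i$, and define
$$\Theta(s_i+t)=m_i+\theta_i(t),\qquad|t|\le1 .$$
Set $\Theta=0$ on $[0,1]$, interpolate linearly across the gaps, continue with slope one after the last interval, and extend oddly. On the $i$th interval the values lie in $[(2i-1)M,(2i+1)M]$ and are at most $s_i-1$. So $\Theta$ is a Lipschitz thresholding rule.

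Write $m=(m_i)$ and $s=(s_i)$. Take
$$A=\tfrac12W^TW,\quad X=(I-A)^{1/2},\quad b=s-Am,\quad y=X^{-1}b,\quad\beta^0=2W^Tx^{j_0}+m .$$
Then $\rho=1$ and $\xi^1=W^Tx^{j_0}+s$. For $\|x\|\le1$,
$$A\vec\Theta(W^Tx+s)+b=W^T(x-\nabla G(x))+s .$$
By induction, $\xi^j=W^Tx^{j_0+j-1}+s$, which does not converge. Since $|1-\omega|<1$, convergence of $\beta^j$ would imply convergence of $\xi^j$. Hence $\beta^j$ diverges. ∎

## Appendix C. Proof of Theorem 3

*Parts (i) and (ii).* At $\omega=2$ we have $Q=A\succ0$, and (8) becomes $E_{j+1}=E_j-\Delta_j$. Hence $\Delta_j\to0$, and the boundedness argument of Appendix A applies. Consider any subsequence along which
$$(\xi^j,\xi^{j+1},\beta^j,\beta^{j+1})\to(\xi,\xi',\beta,\beta'). \tag{10}$$
Then $\beta\in\partial\varphi(\xi)$ and $\beta'\in\partial\varphi(\xi')$. Also $\varphi(\xi')=\varphi(\xi)+\langle\beta,\xi'-\xi\rangle$, because $\Delta_j\to0$. So the supporting plane with slope $\beta$ touches $\varphi$ along the whole segment $[\xi,\xi']$. By (1), the midpoint of this segment is $\zeta=A\beta+b$. Therefore
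$$\beta\in\partial\varphi(\zeta),\qquad\beta,\beta'\in\partial\varphi(\xi'). \tag{11}$$

Each $\|\beta_f\|$ lies in the closure of the range of $\Theta$. That closure meets $[\Theta(t-),\Theta(t+)]$ only in $\Theta(t-)$, $\Theta(t)$ and $\Theta(t+)$. By (4) and (11), $\beta$ is a $\Theta$-estimator up to ties.

Under Assumption $\mathfrak A$, the set $\partial\varphi(\xi')$ is a singleton, so $\beta'=\beta$. As the subsequence was arbitrary, $d^j\to0$. Since $\varphi$ is affine on the segment, every subgradient at $\zeta$ is also a subgradient at $\xi'$. Thus $\vec\Theta(\zeta)=\beta$. This proves (i). Part (ii) follows from the argument based on (9), whose last term is now zero.

For the remaining parts we use the following facts about definable sets [19].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- The domain of a definable map splits into finitely many $C^2$ manifolds on which the map is $C^2$ of constant rank. The largest rank is the dimension of the image.
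- A definable map with finite fibers preserves dimension.
- A definable map into $\mathbb R^N$ whose domain has dimension at most $N$ has finite fibers outside a set of dimension less than $N$. Such a set is null.

A tame $\Theta$ is definable and has finitely many jumps, since $\partial\varphi$ is the inverse of $\partial h$. The idea of counting dimensions of subdifferential graphs comes from [18]. Here only the $N$ entries of $y$ vary, although $p$ may be much larger.

*Part (iii).* Let $\mathcal M$ be the definable set of pairs $(\beta,r)\in\mathbb R^p\times\mathbb R^N$ for which $(\beta+X^Tr,\beta)$ lies in the closure of the graph of $\vec\Theta$. The $\Theta$-estimators up to ties correspond to the fiber over $y$ of the map $(\beta,r)\mapsto X\beta+r$ on $\mathcal M$.

We claim that each $r$ occurs with only finitely many $\beta$. Suppose that $\beta_f=se$ with $s>0$ and $\|e\|=1$. Then $X_f^Tr=(t-s)e$, where $s\in\{\Theta(t-),\Theta(t),\Theta(t+)\}$. Since the rule is curved, $t>s$, so $r$ determines $e$. Moreover, $t$ is either a jump point or a solution of $t-\Theta(t)=\|X_f^Tr\|$. The set of solutions is definable and contains no interval, so it is finite. This proves the claim, and hence $\dim\mathcal M\le N$.

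At a tie, $\|X_f^Tr\|$ takes one of finitely many positive values for some $f$. The pairs with a tie therefore form a set of dimension less than $N$. Consequently, for almost every $y$, there are finitely many $\Theta$-estimators up to ties, and none of them has a tie.

Fix such a $y$, and suppose that $\beta_f\ne\beta_f'$ in (10). By (11), $\Theta$ jumps at $t=\|\xi_f'\|$, and both block norms lie in $[\Theta(t-),\Theta(t+)]$. One of the two limit points, say $\tilde\beta$, has $s=\|\tilde\beta_f\|>0$. By part (i) and the absence of ties, $s=\Theta(\tilde t)$ at the continuity point $\tilde t=\|(A\tilde\beta+b)_f\|$. So $\tilde t\ne t$, and $\Theta$ equals $s$ between $t$ and $\tilde t$. This contradicts strict monotonicity.

Hence $d^j\to0$. A bounded sequence with vanishing increments has a connected set of limit points. Here that set is finite, so $\beta^j$ converges.

*Part (iv).* Now $\mathcal M$ may have dimension greater than $N$.

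**Lemma C.1.** *For a tame rule and almost every $y$, the $\Theta$-estimators up to ties have only finitely many fitted signals $X\beta$.*

*Proof.* Let $\mathcal P(\beta)=h(\beta)-\frac12\|\beta\|^2$. Split $\mathcal M$ into $C^2$ manifolds on which $\mathcal P$ is $C^2$ and the map $\Phi(\beta,r)=(X\beta,r)$ has constant rank. On $\mathcal M$ we have $\beta+X^Tr\in\partial h(\beta)$. Applying the subgradient inequality in both directions along a curve in one of these manifolds gives
$$d\mathcal P=\langle X^Tr,d\beta\rangle=\sum_{n=1}^Nr_n\,d(X\beta)_n .$$
Taking the exterior derivative yields $\sum_ndr_n\wedge d(X\beta)_n=0$. Thus the standard symplectic form on $\mathbb R^{2N}$ vanishes on the image of the differential of $\Phi$, and so the rank is at most $N$. Hence $\dim\Phi(\mathcal M)\le N$. The map $(v,r)\mapsto v+r$ on $\Phi(\mathcal M)$ therefore has a finite fiber over almost every $y$. ∎

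Fix such a $y$, and let $\Omega$ be the set of limit points of $\beta^j$. By part (i), $d^j\to0$, and $\Omega$ is a connected set of solutions of (2). Lemma C.1 shows that $X\beta$ is constant on $\Omega$. So $X\beta^j$ converges.

Suppose that $\beta^\circ\in\Omega$ satisfies the independence condition. Nearby solutions of (2) are supported on the groups named in that condition. Those in $\Omega$ have the same fitted signal as $\beta^\circ$, so they equal $\beta^\circ$. By connectedness, $\Omega=\{\beta^\circ\}$.

It remains to treat the non-group form. Put $\bar r=\lim(y-X\beta^j)$ and $g=X^T\bar r$. Every $\beta\in\Omega$ has $\beta_i\in Z_i$, where
$$Z_i=\{s:s=\Theta(s+g_i)\}$$
is a finite union of points and intervals. Choose $\beta^\circ\in\Omega$ for which $L=\{i:\beta_i^\circ\in\operatorname{int}Z_i\}$ is as large as possible. Let $U$ be a small closed ball around $\beta^\circ$. Then $\beta_i\in\operatorname{int}Z_i$ for all $\beta\in U$ and $i\in L$. By maximality, and because each $Z_i$ has finitely many boundary points, every point of $\Omega\cap U$ agrees with $\beta^\circ$ outside $L$.

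Let $\beta^j\in U$ and $i\in L$. Then $\Theta(t)=t-g_i$ near $t=\beta_i^j+g_i$, so monotonicity forces $\xi_i^j=\beta_i^j+g_i$. If also $\beta^{j+1}\in U$, then (1) gives
$$\beta_L^{j+1}-\beta_L^j=2X_L^T(y-X\beta^j-\bar r)\in\operatorname{range}X_L^T . \tag{12}$$

Suppose that $\beta^j$ does not converge to $\beta^\circ$. After shrinking $U$, the sequence leaves $U$ infinitely often. Since $d^j\to0$, there are arbitrarily late stretches of iterates inside $U$ whose first points tend to $\beta^\circ$ and whose last points tend to some $\beta'\in\Omega$ on the boundary of $U$.

The vector $\beta'-\beta^\circ$ is supported on $L$. Summing (12) over these stretches shows that $\beta_L'-\beta_L^\circ\in\operatorname{range}X_L^T$. It also lies in $\ker X_L$, because $X\beta'=X\beta^\circ$. Hence $\beta'=\beta^\circ$, a contradiction. ∎
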